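# Conditional Diffusion Beyond the Validation Minimum: Sharp Sampling Rates Along Finite Neural Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for trained diffusion models usually bound the sampling error by the score error, so they stop training where the population denoising loss is smallest. We prove that, for conditional diffusion with one frozen noise draw per example, this can be too early by a polynomial factor. Consider a finite deep ReLU denoiser trained in every layer on $N$ examples, and let $D=d_x+d_y$ be the sum of the response and condition dimensions. After $r$ gradient steps of size $\eta$, put $h=(\eta r)^{-1/(D+2)}$ and $\nu=(Nh^{D+1})^{-1/2}$. For conditional laws of regularity $k<(D+2)/2$, the worst-case score error is $h^k+\nu$. We show that the worst-case total-variation error of the sampler is $h^k+h\nu$ if $d_x\ge2$, and $h^k+h^{3/4}\nu$ if $d_x=1$. These bounds hold up to logarithms for horizons up to nearly $N$, and one fixed law attains them throughout. For $k,d_x\ge2$, the checkpoint with the best denoising loss therefore needs $\varepsilon^{-[2+(D+1)/k]}$ examples, while a later checkpoint needs only $\varepsilon^{-[2+(D-1)/k]}$. If also $d_x\le k$, a later checkpoint followed by one noising step is minimax optimal, and it can be selected without knowing $k$. The target is the conditional law at a fixed positive diffusion time. The condition need not have a density.

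## 1 Introduction

A diffusion model is trained by regression and judged by its samples. Theory connects the two through Girsanov's theorem, which bounds the sampling error by the root mean squared score error (Chen et al., 2023; Benton et al., 2024). Analyses of gradient training accordingly choose the number of steps to minimize the score error (Han et al., 2024).

Anonymous (2026), cited below as [A], carries out this program for conditional generation with a deep ReLU network trained in all layers. Its stopping rule gives total-variation error $\varepsilon$ from $\widetilde O(\varepsilon^{-[2+(D+1)/\bar k]})$ examples, where $\bar k=\min\{k,(D+2)/2\}$. The quantity $D+1$ counts every input of the denoiser: the noisy response, the condition and the time. The sampler treats these inputs unequally. It moves through response space and time while the condition stays fixed, so it may average out errors that the loss counts in full. This raises a question that score bounds cannot answer:

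*How accurate is the generated conditional law at each stage of training, and does the best denoiser give the best sampler?*

**Our answer.** We determine both learning curves for the network, training procedure and sampler of [A]. With $h$ and $\nu$ as above and $d_x\ge2$, the worst-case errors are, up to logarithms,

$$
\text{score error}\asymp h^k+\nu,\qquad \text{sampling error}\asymp h^k+h\nu .
$$

The sampler inherits the whole bias of the network but only a fraction $h$ of its noise. The two curves thus have their minima at different powers of $N$. Between these minima the score gets polynomially worse while the samples get polynomially better.

**Technical approach.** We expand the output law to first order in the score error, with a remainder that is small relative to the bounds on the first-order term. We then bound the effective dimension of the part of the regression noise that this term sees. The bound is governed by the time a diffusion path spends in a cell of side $h$. One network serves all noise levels, and we assume no independence between its errors at different levels.

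**Contributions.**

1. **The learning curve of the sampler.** We prove upper bounds under the assumptions of [A], and matching lower bounds for one fixed law (Theorems 1 and 2).
2. **A separation between denoising and sampling.** On that law, every checkpoint with a near-minimal denoising error is a polynomially suboptimal sampler, and conversely (Corollary 1).
3. **Smaller sample sizes with data-driven stopping.** Longer training improves the exponent of [A]. With one re-noising step it reaches the minimax exponent whenever $\max\{2,d_x\}\le k\le(D+2)/2$ (Corollary 2).

Table 1: Exponent $p$ in the sample size $\varepsilon^{-p}$, for $d_x\ge2$ and $2\le k<(D+2)/2$. The example has $d_x=2$, $d_y=1$, $k=2$.

| Procedure | Exponent | Example | Bounds |
|---|---|---|---|
| Stop at the smallest denoising loss | $2+(D+1)/k$ | $4$ | Upper in [A], lower here |
| Best checkpoint, same sampler | $2+(D-1)/k$ | $3$ | Upper and lower here |
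| Later checkpoint, re-noised | $\max\{2+d_y/k,\ 1+D/k\}$ | $5/2$ | Upper here |
| Any procedure | at least $2+d_y/k$ | $5/2$ | From Stone (1982) |

## 2 Problem Setup: One Training Run and Its Checkpoints

We use the procedure of [A], with a uniform time grid fine enough to serve all checkpoints. Write $\ell=\log N$.

**Data and forward diffusion.** We observe $N$ independent copies of $(X_0,Y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$, where $d_x,d_y\ge1$. The response evolves by $dX_t=-X_t\,dt+\sqrt2\,dW_t$ and has conditional density $p_t(\cdot\mid y)$. Put $\alpha_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. The denoiser and score are

$$
f^\star(x,y,t)=\mathbb E[X_0\mid X_t=x,Y=y],\qquad s^\star=(\alpha_tf^\star-x)/\sigma_t^2 .
$$

**Frozen inputs and labels.** Fix $t_0>0$. Set $T=t_0+\lceil\ell\rceil$, $\Delta=(T-t_0)/N$, $t_j=t_0+j\Delta$ and $\gamma_j=\alpha_{t_j}/\sigma_{t_j}^2$. Each example receives one time $t_j$, $1\le j\le N$, with probability $\Delta\gamma_j^2/\mathcal W$. The normalizer $\mathcal W$ is bounded above and below by positive constants.

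The example is noised once, which gives its input $U_i=(X_{t_j},Y,t_j)$. Let $P$ be the law of $U_i$, and let $\|\cdot\|$ be the norm of $L^2(P)$. The label $Z_i$ is $X_{0,i}$ clipped coordinatewise to $[-B,B]$. The network sees $\psi(u)=(u/\rho,1)/\sqrt{1+|u|^2/\rho^2}$. Both $B$ and $\rho$ are sufficiently large constant multiples of $\ell$.

**Network and training.** Each response coordinate has its own fully connected network of fixed depth $L\ge3$ and width $m\ge N^{17}$. The hidden layers are $v\mapsto\sqrt{2/m}\,\mathrm{ReLU}(W_lv)$, and the readout is linear. All weights start as independent standard Gaussians, and the initial output function is subtracted.

Full-batch gradient descent, with a fixed step $\eta\le1/(4L)$, updates all layers on half the mean squared error against $Z_i/B$. Multiplying the outputs after $r$ steps by $B$ gives the denoiser $\widehat f_r$ and the score $\widehat s_r=(\alpha_t\widehat f_r-x)/\sigma_t^2$.

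**Sampling.** Starting from $\widehat X_N\sim N(0,I)$, the sampler iterates

$$
\widehat X_{j-1}=e^\Delta\widehat X_j+2(e^\Delta-1)\widehat s_r(\widehat X_j,y,t_j)+\sqrt{e^{2\Delta}-1}\,\xi_j
$$

with fresh standard Gaussians $\xi_j$. Let $\widehat p_r(\cdot\mid y)$ be the law of $\widehat X_0$.

The *re-noised sampler* returns $\alpha_{t_0}\widehat X_0+\sigma_{t_0}\xi_0$. Its law $\widehat p_r^{\,+}$ targets $p_{2t_0}$. Since $t_0$ is arbitrary, either sampler can target any fixed positive time. The errors are

$$
\mathsf S_r=\|\widehat f_r-f^\star\|,\qquad
\mathsf T_r=\mathbb E_Y\mathrm{TV}(\widehat p_r,p_{t_0}),\qquad
\mathsf T_r^+=\mathbb E_Y\mathrm{TV}(\widehat p_r^{\,+},p_{2t_0}),
$$

where the laws are conditioned on a fresh $Y$. The accumulated squared score error is $\mathcal W\mathsf S_r^2$. The population denoising loss is $\mathsf S_r^2$ plus a constant, so validation with unlimited held-out data minimizes $\mathsf S_r$.

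## 3 Assumptions

We use the two assumptions of the main theorem of [A]. Let $\mu_y$ be the law of $X_0$ given $Y=y$.

**Assumption 3.1 (Tails).** For some $a>0$, both $\mathbb Ee^{a|Y|}$ and $\sup_y\int e^{a|x|}\mu_y(dx)$ are finite.

**Assumption 3.2 (Regularity in the condition).** For an integer $k\ge1$, the map $y\mapsto\mu_y$ is $C^k$ in the norm $\int(1+|x|)\,d|\mu|$. For $1\le|\alpha|\le k$, we have $\partial_y^\alpha\mu_y=S_\alpha(\cdot,y)\mu_y$, with $|S_\alpha(x,y)|$ bounded by a polynomial in $|x|$ and $|y|$.

Neither $\mu_y$ nor the law of $Y$ needs a density. Our lower bounds use the law

$$
Y\sim N(0,I),\qquad \mu_y=N(\vartheta(y_1)\mathbf e_1,I),\qquad
\vartheta(z)=\sum_{n\ge1}n^{-2}2^{-nk}\cos(2^nz). \tag{1}
$$

It does not depend on $N$. It satisfies both assumptions because $\vartheta$ has bounded continuous derivatives through order $k$.

## 4 Main Results

Put $s=(D+2)/2$ and $\bar k=\min\{k,s\}$. Let $\kappa=1$ if $d_x\ge2$, and $\kappa=3/4$ if $d_x=1$. To checkpoint $r$ attach

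$$
\lambda=(\eta r)^{-1},\qquad h=\lambda^{1/(D+2)},\qquad \nu=(Nh^{D+1})^{-1/2}.
$$

We consider the checkpoints

$$
\mathcal I_N=\{r:\ \ell^{C_0}\le\eta r\le N\ell^{-C_0}\},
$$

where $C_0$ is a sufficiently large constant. Up to logarithms, this is the whole range of horizons admitted in [A].

We write $a\lesssim b$ if $a\le\ell^Cb$ for all large $N$, and $a\asymp b$ if also $b\lesssim a$. Constants depend only on the dimensions, $L$, $\eta$, $t_0$, $B/\ell$, $\rho/\ell$ and the constants in the assumptions. In the two theorems and their proofs, logarithmic exponents do not depend on $C_0$, which is chosen last.

**Theorem 1 (Errors along training).** *Suppose Assumptions 3.1 and 3.2 hold. For large $N$, with probability at least $1-1/N$, every $r\in\mathcal I_N$ satisfies*

$$
\mathsf S_r\lesssim h^{\bar k}+\nu,\qquad
\mathsf T_r\lesssim h^{\bar k}+h^\kappa\nu,\qquad
\mathsf T_r^+\lesssim h^{\bar k}+(Nh^{d_y})^{-1/2}+h^\kappa\nu^2 .
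$$

The first bound is that of [A], where it also serves as the bound on $\mathsf T_r$. The other two are new.

**Theorem 2 (Matching lower bounds).** *Let $k<s$, and let the data follow (1). For large $N$, with probability at least $1-1/N$, every $r\in\mathcal I_N$ satisfies*

$$
\mathsf S_r\asymp h^k+\nu,\qquad
\mathsf T_r\asymp h^k+h^\kappa\nu,\qquad
h^k\lesssim\mathsf T_r^++h^\kappa\nu .
$$

**Corollary 1 (The best denoiser is not the best sampler).** *Let $2\le k<s$. On the event of Theorem 2, with all checkpoints taken in $\mathcal I_N$, the following hold.*

*(a) If $\mathsf S_r\lesssim\min_{r'}\mathsf S_{r'}$, then $\mathsf S_r\asymp\mathsf T_r\asymp\mathsf T_r^+\asymp N^{-k/(2k+D+1)}$.*

*(b) If $\mathsf T_r\lesssim\min_{r'}\mathsf T_{r'}$, then*

$$
\mathsf T_r\asymp N^{-k/(2k+D+1-2\kappa)},\qquad
\mathsf S_r\asymp N^{-(k-\kappa)/(2k+D+1-2\kappa)}.
$$

Part (a) covers both ideal validation and the stopping rule of [A]. In the example of Table 1, the denoising loss is smallest after about $N^{5/8}$ steps, where both errors are $N^{-1/4}$. After $N^{5/6}$ steps, the score error has risen to $N^{-1/6}$ and the sampling error has fallen to $N^{-1/3}$.

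The separation also holds for $k=1$. Part (a) is unchanged, and the last checkpoint has $\mathsf T_r\asymp N^{-1/(D+2)}$.

**Corollary 2 (Sample complexity and adaptive stopping).** *Suppose the assumptions hold with $k\ge2$. Using $N$ further examples and no knowledge of $k$, one can select checkpoints $\widehat r$ and $\widehat r_+$ such that, with probability at least $1-2/N$,*

$$
\mathsf T_{\widehat r}\lesssim N^{-1/p},\qquad \mathsf T^+_{\widehat r_+}\lesssim N^{-1/p_+},
$$

*where*

$$
p=2+\frac{D+1-2\kappa}{\bar k},\qquad
p_+=\max\Big\{2+\frac{d_y}{\bar k},\ 1+\frac D{\bar k}\Big\}.
$$

*If $d_x\le k\le s$, the second rate is $N^{-k/(2k+d_y)}$. This rate is minimax optimal, up to logarithms, over the class defined by the assumptions with sufficiently large constants.*

## 5 Proof Overview: From Score Error to Sampling Error

### 5.1 The first-order response of the sampler

Take a fresh forward path. Put $V_j=(X_{t_j},Y,t_j)$ and $X^+=\alpha_{t_0}X_{t_0}+\sigma_{t_0}\xi$, with an independent standard Gaussian $\xi$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to these fresh variables.

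Run backward, the path has drift $x+2s^\star$ (Haussmann & Pardoux, 1986). Its noise increment from $t_j$ to $t_{j-1}$ is

$$
\omega_j=-\sqrt2(W_{t_j}-W_{t_{j-1}})-2\int_{t_{j-1}}^{t_j}s^\star(X_t,Y,t)\,dt. \tag{2}
$$

This increment is $N(0,2\Delta I)$, independently of $Y$ and the path on $[t_j,T]$. For a vector field $f$, define

$$
\mathcal M_i(f)=\sum_{j>i}\gamma_jf(V_j)\cdot\omega_j,\qquad
A_if=\mathbb E[\mathcal M_i(f)\mid V_i],\qquad
A_+f=\mathbb E[\mathcal M_0(f)\mid X^+,Y].
$$

Then $\|A_if\|_2\le\sqrt{2\mathcal W}\,\|f\|$ and $\|A_+f\|_2\le\|A_0f\|_2$. The usual path-space bound pays for all of $\mathcal M_0(f)$. To first order, the output law sees only its conditional expectation.

**Proposition 5.1 (Expansion of the output law).** *Let a bounded denoiser equal $f^\star+b+\zeta$, where $\|\zeta\|_\infty\le\epsilon\le1/\ell$. Put $a=\max_i\|A_i\zeta\|_2$. Its sampling errors satisfy*

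$$
\big|2\mathsf T-\|A_0(b+\zeta)\|_1\big|\lesssim\epsilon\|b\|+\|b\|^2+\epsilon a+N^{-1/2},
$$

$$
\big|2\mathsf T^+-\|A_+(b+\zeta)\|_1\big|\lesssim\epsilon\|b\|+\|b\|^2+\|\zeta\|a+N^{-1/2}.
$$

We apply this with $b$ the bias of the network and $\zeta$ its response to label noise. No remainder of size $\|\zeta\|^2$ appears. Such a term would exceed $h^\kappa\nu$ at long horizons.

### 5.2 The dimension seen by the sampler

Let $\mathcal H$ be the reproducing kernel Hilbert space of the limiting tangent kernel composed with $\psi$, used coordinatewise for vector fields. For each map $A$ above, define

$$
G_A(\lambda)=\sup\{|Af|^2:\ \|f\|^2+\lambda\|f\|_{\mathcal H}^2\le1\}.
$$

The supremum is pointwise, so $G_A(\lambda)$ is a random variable. For the evaluation map $A_{\rm ev}f=f_1(U)$ with $U\sim P$, its mean is the usual effective dimension, at most $Ch^{-(D+1)}$.

**Proposition 5.2 (Visible dimension).** *Under Assumption 3.1, for $1/N\le\lambda\le1$,*

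$$
\max_i\mathbb EG_{A_i}(\lambda)\lesssim h^{-(D+1-2\kappa)},\qquad
\mathbb EG_{A_+}(\lambda)\lesssim h^{-d_y}.
$$

The gain comes from occupation times. At time lags of order $\tau$ from its endpoint, a path spends an expected time of order at most $\min(\tau,h)\min(1,h/\sqrt\tau)^{d_x}$ in a space-time cell of side $h$. The maximum over $\tau$ is $h^{2\kappa}$. After re-noising, the position is uncertain at unit scale at every lag, and the occupation time drops to $h^{d_x+1}$.

### 5.3 Why neither term can be removed

The sampler does not average over the condition. On (1), a finite difference in $y_1$ detects oscillations that the network has not yet resolved, which gives $h^k$. Functions concentrated near the end of the path show that the first bound of Proposition 5.2 is sharp. A resolvent inequality turns this into the noise term $h^\kappa\nu$.

## 6 Conclusion

For frozen-noise conditional diffusion in the kernel regime, denoising and sampling have different learning curves and different optimal stopping times. Our results concern a fixed positive diffusion time and horizons in $\mathcal I_N$. They do not cover resampled training noise, and we do not claim that the bound on $\mathsf T_r^+$ is sharp when $d_x>k$.

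## Appendix Contents and Overview

Appendix A discusses related work. Appendix B states the imported results and assembles the main proofs. Appendices C and D prove Propositions 5.1 and 5.2. Appendix E controls the training trajectory, and Appendix F proves the lower bounds.

## A Related Work and Detailed Comparisons

**Conditional rates and finite training.** Fu et al. (2024), Tang et al. (2025) and Zhu (2026) give statistical rates for conditional diffusion under smooth density models. Our closest predecessor is [A], which analyzes an actual gradient iterate. We take from it the algorithm, the approximation bound and the comparison with kernel gradient descent. That comparison builds on Zhou et al. (2026). The sampling bound in [A] passes through the score error and has no matching lower bound.

**Overfitting.** Farghly et al. (2026) show that empirical and population score-matching losses cannot both be small without very large samples, and they identify early stopping as a regularizer. Their empirical loss integrates over the noise, whereas ours uses one draw. Latourelle-Vigeant et al. (2026) describe lazy training in high dimension. Urfin et al. (2026) study how overfitting changes with the number of noise draws. To our knowledge, no earlier work gives matching nonparametric rates for the generated law along training, or a polynomial separation of the two stopping times.

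**Beyond path-space bounds.** Khelifa et al. (2026) show that only the gradient component of a score error affects the marginals. Our gain has a different cause: it persists for $d_x=1$, where every field is a gradient. Giapitzakis et al. (2026) study how score errors affect individual test statistics. We control total variation for the errors that training produces.

**Borrowed ideas.** The benefit of undersmoothing for smooth functionals is classical (Goldstein & Messer, 1992; Newey, 1994), and longer training plays that role here. The adaptive partition in Appendix D follows Birman & Solomyak (1967). The selection rule is a conditional form of minimum-distance estimation (Devroye & Lugosi, 2001).

## B Proofs of the Main Results

### B.1 Imported results

Let $K_u\in\mathcal H$ represent evaluation at $u$. Let $\Sigma$ and $\Sigma_N$ be the population and empirical means of $K_U\otimes K_U$, acting coordinatewise. Kernel gradient descent sends labels $z=(z_i)$ to

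$$
\mathcal K_rz=q_r(\Sigma_N)\frac1N\sum_iK_{U_i}z_i,\qquad q_r(x)=\eta\sum_{n<r}(1-\eta x)^n .
$$

Put $g_r=\mathcal K_rZ$ and $f_B^\star=\mathbb E[Z_i\mid U_i=\cdot\,]$. We use the following results of [A].

**(I1) Kernel** (Theorem E.10 and Proposition E.19; see also Bietti & Bach, 2021). The kernel has diagonal $L$. On the sphere its Hilbert space is $H^s(\mathbb S^{D+1})$, with equivalent norms. For every input law and $\lambda\le1$, we have $\operatorname{tr}[\Sigma(\Sigma+\lambda)^{-1}]\le Ch^{-(D+1)}$.

**(I2) Approximation** (Lemmas C.4, C.5, E.14 and E.15, and Proposition E.18). Our choice of $B,\rho$ gives $\|f_B^\star-f^\star\|\le1/N$ and $\mathbb P(|V_j|>\rho)\le N^{-9}$ for every $j$. For each $h\le1$ there is $F\in\mathcal H$ with $\|F\|_\infty\lesssim1$ and $\|F\|_{\mathcal H}\lesssim h^{\bar k-s}$. It satisfies $|F-f_B^\star|\lesssim h^{\bar k}$ on $\{|u|\le\rho,\ t_0\le t\le T\}$.

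**(I3) Covariances** (Lemma E.20). With probability at least $1-N^{-2}$, for all $\lambda\ge\ell^2/N$,

$$
\tfrac12(\Sigma+\lambda)\preceq\Sigma_N+\lambda\preceq\tfrac32(\Sigma+\lambda).
$$

**(I4) Finite width** (Corollary C.11 and Theorem C.12, with horizon $N$ and tolerance $N^{-1/2}$). For $m\ge N^{17}$, with probability at least $1-N^{-2}$, we have $\|\widehat f_r-g_r\|\lesssim N^{-1/2}$ whenever $\eta r\le N$.

**(I5) Initialization and discretization** (Equations (22) and (26), the latter from Benton et al., 2024). We have $\mathbb E_Y\mathrm{TV}(p_T,N(0,I))\le C/N$ and

$$
\sum_j\int_{t_{j-1}}^{t_j}\mathbb E|s^\star(V_j)-s^\star(X_t,Y,t)|^2dt\lesssim N^{-1}.
$$

Let $\mathcal Q=[-2\rho,2\rho]^{D+1}$. After rescaling by $\rho$, the map $\psi$ is a fixed smooth chart. Hence (I1) gives

$$
\|f\|_{H^s(\mathcal Q)}\lesssim\|f\|_{\mathcal H},\qquad
\|f\|_{\mathcal H}\lesssim\|f\|_{H^s(\mathbb R^{D+1})}\ \text{ if }\operatorname{supp}f\subset\mathcal Q. \tag{3}
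$$

We also use polynomial approximation (Dupont & Scott, 1980) together with Sobolev embedding. On a cube $\mathsf c\subset\mathbb R^{D+1}$ of side $\delta$, some polynomial $\Pi$ of degree less than $s$ satisfies

$$
\sup_{\mathsf c}|f-\Pi|^2\le C\delta^{2s-D-1}|f|^2_{H^s(\mathsf c)}=C\delta|f|^2_{H^s(\mathsf c)}. \tag{4}
$$

For noninteger $s$ this is the Slobodeckij seminorm. Its square is superadditive over disjoint cubes.

### B.2 Proof of Theorem 1

Put $\bar g_r=\mathcal K_r(f_B^\star(U_i))_i$, $\zeta=g_r-\bar g_r$ and $b=\widehat f_r-f^\star-\zeta$. Note that $h^{\bar k}\ge\lambda^{1/2}\ge N^{-1/2}$. Lemma E.1, Proposition 5.2, (I1) and (I4) give

$$
\begin{gathered}
\|b\|\lesssim h^{\bar k},\qquad \|\zeta\|\lesssim\nu,\qquad \|\zeta\|_\infty\lesssim\ell^{-C_0/2},\\
\max_i\|A_i\zeta\|_2\lesssim h^\kappa\nu,\qquad \|A_+\zeta\|_2\lesssim(Nh^{d_y})^{-1/2}.
\end{gathered}\tag{5}
$$

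The bound on $\mathsf S_r$ follows. The network is continuous on the sphere and hence bounded. For large $C_0$ we have $\|\zeta\|_\infty\le1/\ell$. Proposition 5.1 and the bound $\|Ab\|_1\le C\|b\|$ now give the other two claims. ∎

### B.3 Proof of Theorem 2

Put $Q=\|A_0(g_r-f^\star)\|_1$. Lemma F.2 gives $h^\kappa\nu\lesssim Q$. Lemma F.1 and (5) give $h^k\lesssim Q+h^\kappa\nu$. By Proposition 5.1 and (I4),

$$
h^k+h^\kappa\nu\lesssim Q\lesssim\mathsf T_r+\ell^{-C_0/2}(h^k+h^\kappa\nu)+h^{2k}+N^{-1/2}.
$$

On $\mathcal I_N$ we have $h\le\ell^{-C_0/(D+2)}$ and $N^{-1/2}=h^{(D+1)/2}\nu\le h^{1/2}h^\kappa\nu$. For large $C_0$, the last three terms are therefore absorbed by the left side. This proves the lower bound on $\mathsf T_r$.

Lemma F.1 also implies $\|\bar g_r-f^\star\|\gtrsim h^k$, and Lemma F.2 gives $\|g_r-f^\star\|\gtrsim\nu$. Together with (5) and (I4), these give $h^k+\nu\lesssim\mathsf S_r+N^{-1/2}$. The last term is again absorbed.

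Finally, Lemma F.1 for $A_+$ and Proposition 5.1 give

$$
h^k\lesssim\mathsf T_r^++h^\kappa\nu+\ell^{-C_0/2}h^k+h^{2k},
$$

where we used $\nu\le1$. Absorbing the last two terms finishes the proof. ∎

### B.4 Proofs of the corollaries

**Corollary 1.** By Theorem 2, the hypothesis of (a) forces $h\asymp N^{-1/(2k+D+1)}$. At this scale $h^\kappa\nu$ is polynomially smaller than $h^k$. Since $\mathsf T_r^+\le\mathsf T_r$, part (a) follows.

The two terms of $\mathsf T_r$ balance at $h=N^{-1/(2k+D+1-2\kappa)}$. This scale lies in the window because $2k+1-2\kappa>2$. The hypothesis of (b) forces this scale up to logarithms, and substitution gives both rates. ∎

**Corollary 2.** In Theorem 1, take $h^{\bar k}\asymp N^{-1/p}$ or $h^{\bar k}\asymp N^{-1/p_+}$. Both $p$ and $p_+$ are at least $(D+2)/\bar k$, because $\bar k\ge2$. So $\mathcal I_N$ contains these scales up to logarithms.

At the first scale $h^\kappa\nu\asymp h^{\bar k}$. At the second, the two remaining terms are $\lesssim h^{\bar k}$ provided that

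$$
p_+\ge2+d_y/\bar k\qquad\text{and}\qquad p_+\ge1+(D+1-\kappa)/\bar k .
$$

For $d_x\ge2$ this is the definition of $p_+$. For $d_x=1$ the first inequality implies the second.

To select a checkpoint, noise the extra examples to the target time, obtaining $(X_i',Y_i')$. Consider the sets $E=\{(x,y):\widehat p_{r'}(x\mid y)>\widehat p_{r''}(x\mid y)\}$ for $r',r''\in\mathcal I_N$, with sections $E^y$. Let $\widehat r$ minimize

$$
\widehat d(r)=\max_E\Big|\frac1N\sum_i\big[\widehat p_r(E^{Y_i'}\mid Y_i')-\mathbf 1_E(X_i',Y_i')\big]\Big| .
$$

This rule uses only the trained samplers and the extra data. We make no claim about its computational cost.

Let $d(r)\le\mathsf T_r$ be the population version of $\widehat d(r)$. Hoeffding's inequality gives $\max_r|\widehat d(r)-d(r)|\le C\sqrt{\ell/N}$ with probability at least $1-N^{-2}$. One of the sets $E$ attains the averaged total variation between any two samplers. Hence, for every $r\in\mathcal I_N$,

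$$
\mathsf T_{\widehat r}\le\mathsf T_r+d(r)+d(\widehat r)\le3\mathsf T_r+2C\sqrt{\ell/N}.
$$

The same rule applied to $\widehat p_r^{\,+}$ gives $\widehat r_+$.

For optimality, take Gaussian $Y$ and $\mu_y=N(\theta(y)\mathbf e_1,I)$ with $\|\theta\|_{C^k}\le1$. At a fixed time $t$, the half-space $\{x_1>0\}$ has probability $\Phi(\alpha_t\theta(y))$, where $\Phi$ is the normal distribution function. Projecting onto the range of this map and inverting it turns any sampler into an estimator with $|\widehat\theta(y)-\theta(y)|\le C\,\mathrm{TV}$. The minimax $L^1$ regression error on the unit cube is at least $cN^{-k/(2k+d_y)}$ (Stone, 1982). ∎

## C Expansion of the Output Law

### C.1 Two Gaussian estimates

**Lemma C.1.** *For $t\ge t_0$,*

$$
|s^\star|\le C(1+|x|),\qquad|\partial_t\log p_t(x\mid y)|\le C\big(1+|x|^2+\log(C/p_t(x\mid y))\big).
$$

*Proof.* Put $\xi=(x-\alpha_tX_0)/\sigma_t$. Under the posterior law of $X_0$, the mean of $e^{|\xi|^2/2}$ is $(2\pi\sigma_t^2)^{-d_x/2}/p_t(x\mid y)$. By Jensen's inequality, the posterior mean of $|\xi|^2$ is at most $2\log(C/p_t)$.

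The score is the posterior mean of $-\xi/\sigma_t$, and Assumption 3.1 gives $p_t\ge ce^{-C|x|^2}$. This proves the first bound. The logarithmic time derivative of the Gaussian transition density is at most $C(1+|x|^2+|\xi|^2)$ in absolute value. Its posterior mean gives the second bound. ∎

**Lemma C.2.** *Let $\mathcal G=\sigma(V_i)$, or let $i=0$ and $\mathcal G=\sigma(X_0,X^+,Y)$. For $j>i$, the conditional law of $X_{t_j}$ given $\mathcal G$ is Gaussian with deterministic covariance $\varsigma_j^2I$. In the first case $\varsigma_j=\sigma_{t_j-t_i}$, and in the second $c\le\varsigma_j\le1$. With $\beta_j=\Delta^{-1}\mathbb E[\omega_j\mid\mathcal G,V_j]$,*

$$
\mathbb E[\mathcal M_i(f)\mid\mathcal G]=\sum_{j>i}\Delta\gamma_j\,\mathbb E[f(V_j)\cdot\beta_j\mid\mathcal G], \tag{6}
$$

*and $\varsigma_j\beta_j$ has sub-Gaussian norm at most $C$.*

*Proof.* In the second case, $X_{t_0}$ is conditionally Gaussian with a fixed positive variance. The covariance claims then follow from the forward equation, and (6) is the tower property. The increment $W_{t_j}-W_{t_{j-1}}$ is independent of $\mathcal G$. Gaussian regression gives

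$$
\mathbb E\big[\sqrt2(W_{t_j}-W_{t_{j-1}})\mid\mathcal G,V_j\big]
=\frac{2(1-e^{-\Delta})}{\varsigma_j^2}\big(X_{t_j}-\mathbb E[X_{t_j}\mid\mathcal G]\big). \tag{7}
$$

This controls the first term of (2). In the second term, $-\sigma_ts^\star(X_t,Y,t)$ is a conditional expectation of a standard Gaussian. Averaging and conditioning do not increase the sub-Gaussian norm. ∎

### C.2 Proof of Proposition 5.1

By (I5), we may start the sampler from $p_T$. All drifts have linear growth, so Girsanov's theorem applies (Karatzas & Shreve, 1991, Corollary 3.5.16). Relative to the true reverse path, the interpolated sampler has density

$$
\widehat{\mathcal L}=\exp\big(\mathcal M+\mathcal M'-\tfrac12\langle\mathcal M+\mathcal M'\rangle\big),\qquad
\mathcal M=\mathcal M_0(\zeta),\quad\mathcal M'=\mathcal M_0(b)+\mathcal M_{\rm disc}.
$$

Here $\mathcal M_{\rm disc}$ comes from freezing the true score on each step, and (I5) gives $\|\mathcal M_{\rm disc}\|_2\lesssim N^{-1/2}$. Moreover,

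$$
2\mathsf T=\|\mathbb E[\widehat{\mathcal L}-1\mid V_0]\|_1,\qquad
2\mathsf T^+=\|\mathbb E[\widehat{\mathcal L}-1\mid X^+,Y]\|_1 .
$$

**Step 1: linearizing in the bias.** Let $\mathcal L=\exp(\mathcal M-\frac12\langle\mathcal M\rangle)$. Since $\langle\mathcal M\rangle\le C\epsilon^2$, we have $\|\mathcal L-1\|_2\le C\epsilon$ and $\mathbb E[\mathcal L\mathbf 1_{\mathcal L>2}]\le e^{-c\ell^2}$.

The variable $R=\widehat{\mathcal L}-\mathcal L-\mathcal M'$ has mean zero, so $\|R\|_1=2\mathbb ER_-$. On $\{\mathcal L\le2\}$, apply $e^x\ge1+x$ to $\widehat{\mathcal L}/\mathcal L$. On the complement, use $\widehat{\mathcal L}\ge0$. This gives

$$
R_-\le|\mathcal L-1||\mathcal M'|+2|\langle\mathcal M,\mathcal M'\rangle|+\langle\mathcal M'\rangle+\mathcal L\mathbf 1_{\mathcal L>2}.
$$

By Cauchy–Schwarz,

$$
\|\widehat{\mathcal L}-\mathcal L-\mathcal M_0(b)\|_1\lesssim\epsilon\|b\|+\|b\|^2+N^{-1/2}. \tag{8}
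$$

**Step 2: a closed equation for the noise.** Let $\mathcal L_j$ be the stochastic exponential of $\mathcal M_j(\zeta)$, and put $\varrho(V_j)=\mathbb E[\mathcal L_j\mid V_j]-1$. For $G\sim N(0,v)$, the variable $e^{G-v/2}-1-G$ has mean zero and variance $e^v-1-v$. Apply this to each step, with $v=2\Delta\gamma_j^2|\zeta(V_j)|^2$. Orthogonality of martingale differences gives

$$
\Big\|\mathcal L_i-1-\sum_{j>i}\mathcal L_j\gamma_j\zeta(V_j)\cdot\omega_j\Big\|_2\le C\sqrt\Delta .
$$

By the Markov property, $\mathcal L_j$ and $(\omega_j,V_i)$ are independent given $V_j$. When we condition on $V_i$, we may therefore replace $\mathcal L_j$ by $1+\varrho(V_j)$. Thus

$$
\|\varrho(V_i)-A_i\zeta-A_i(\varrho\zeta)\|_2\le C\sqrt\Delta. \tag{9}
$$

Put $a'=\max_j\|\varrho(V_j)\|_2$, which is finite. Then $\|A_i(\varrho\zeta)\|_2\le C\epsilon a'$, so (9) gives $a'\le2a+C\sqrt\Delta$. Combining (8) with (9) at $i=0$ proves the first claim.

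For the second claim, condition (8) and (9) on $(X^+,Y)$. It remains to bound $A_+(\varrho\zeta)$. Use the second case of Lemma C.2, and split according to whether $|\beta_j|\le\ell$. This gives

$$
\|A_+(\varrho\zeta)\|_1\le\ell\sum_j\Delta\gamma_j\|\varrho(V_j)\|_2\|\zeta(V_j)\|_2+N^{-1}\lesssim a'\|\zeta\|+N^{-1}.\qquad∎
$$

## D The Visible Dimension for Arbitrary Conditioning Laws

We prove Proposition 5.2. By Jensen's inequality, it suffices to treat the map $f\mapsto\mathbb E[\mathcal M_i(f)\mid\mathcal G]$ in the two cases of Lemma C.2. Throughout, $\|f\|^2+\lambda\|f\|_{\mathcal H}^2\le1$.

**Step 1: an adapted partition.** Cover $[-\rho,\rho]^{d_y}$ by dyadic cubes of a common side in $(\ell^{-3}/2,\ell^{-3}]$. Subdivide a cube $J$ of side $\delta_J$ as long as $P_Y(J)\delta_J^{d_x+2}>\lambda$. The final cubes satisfy

$$
P_Y(J)\delta_J^{d_x+2}\le\lambda,\qquad\delta_J\ge N^{-1/3}/2 .
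$$

There are polylogarithmically many initial cubes. The number of cubes of side $\delta$ produced by subdivision is at most $C\min\{(\rho/\delta)^{d_y},\delta^{d_x+2}/\lambda\}$. Use the first bound for $\delta\ge h$ and the second for $\delta<h$. For $0\le w\le d_x+1$, this gives

$$
\sum_J\delta_J^{-w}\lesssim h^{-(d_y+w)}. \tag{10}
$$

Over each $J$, tile $\{|x|\le\rho\}\times(t_0,T]$ by cubes of side $\delta_J$. This produces disjoint cells $\mathsf c=Q\times J\times I$. By (3), the energies

$$
E_{\mathsf c}=\int_{\mathsf c}|f|^2dP+\lambda|f|^2_{H^s(\mathsf c)}
$$

satisfy $\sum_{\mathsf c}E_{\mathsf c}\lesssim1$.

**Step 2: a pointwise envelope.** Let $\mathcal R=\{u:|u|\le\rho,\ p_t(x\mid y)\ge N^{-9}\}$. Then $\mathbb P(V_j\notin\mathcal R)\le N^{-8}$.

Fix a cell of side $\delta$. Let $\Omega_{\mathsf c}$ consist of those $(x,y)\in Q\times J$ for which $(x,y,t_j)\in\mathcal R$ at some grid time in $I$. By Lemma C.1 and $\delta\le\ell^{-3}$, the densities $p_t(x\mid y)$, $t\in I$, agree up to a constant factor on $\Omega_{\mathsf c}$.

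Let $\mu_{\mathsf c}$ be the law of $(X_t,Y)$ at one grid time in $I$, restricted to $\Omega_{\mathsf c}$. On $\Omega_{\mathsf c}\times I$, the measure $P$ is comparable to $\gamma_j^2\delta\,\mu_{\mathsf c}$ times the uniform law on the grid times in $I$, for any $t_j\in I$. Since $p_t\le C$, the mass of $\mu_{\mathsf c}$ is at most $C\lambda\delta^{-2}$, and $P(\mathsf c)\le C\lambda/\delta$.

Take $\Pi$ from (4). Then $\sup_{\mathsf c}|f-\Pi|^2\le C(\delta/\lambda)E_{\mathsf c}$, and therefore $\int_{\mathsf c}|\Pi|^2dP\le CE_{\mathsf c}$.

Let $k_{\mathsf c}(x,y)$ be the sum of squares of an orthonormal basis of the polynomials of degree less than $s$ in $L^2(\mu_{\mathsf c})$. Thus $\int k_{\mathsf c}\,d\mu_{\mathsf c}\le C$. Since $\delta\gg\Delta$, the squared supremum on $I$ of a polynomial of bounded degree is at most $C$ times its mean square over the grid. Outside a null set that does not depend on $f$,

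$$
|\Pi(x,y,t_j)|^2\le k_{\mathsf c}(x,y)\int|\Pi(\cdot,t_j)|^2d\mu_{\mathsf c}\le\frac{Ck_{\mathsf c}(x,y)E_{\mathsf c}}{\gamma_j^2\delta}.
$$

Define $v=C(k_{\mathsf c}/\delta+\delta/\lambda)$ on $\mathsf c\cap\mathcal R$, and $v=0$ off $\mathcal R$. At each grid time, the integral of $v$ over one cell is at most $C/\delta$. Summing over the cubes $Q$, we obtain

$$
\gamma_j^2|f|^2\le vE_{\mathsf c}\ \text{ on }\mathsf c\cap\mathcal R,\qquad
\mathbb E[v(V_j)\mathbf 1_{Y\in J}]\lesssim\delta_J^{-d_x-1}. \tag{11}
$$

**Step 3: occupation times.** In (6), discard the events $\{V_j\notin\mathcal R\}$ and $\{\varsigma_j|\beta_j|>\ell\}$. We have $\|f\|_\infty^2\le L/\lambda\le LN$ and $\sum_j\Delta\gamma_j/\varsigma_j\le C$. By Hölder's inequality, the discarded part has an envelope, independent of $f$, with $L^2$ norm at most $CN^{1/2}N^{-2}$.

Divide the indices into $O(\ell)$ groups on which $\varsigma_j\in(\varsigma/2,\varsigma]$, with $\varsigma$ dyadic. A group $\mathcal J$ has duration $\Delta|\mathcal J|\lesssim\varsigma^2$. Its occupation measure $\pi=\sum_{j\in\mathcal J}\Delta\,\mathbb P(V_j\in\cdot\mid\mathcal G)$ satisfies, for a cell of side $\delta$,

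$$
\pi(\mathsf c)\lesssim o_\varsigma(\delta):=\min(\varsigma^2,\delta)\min(1,\delta/\varsigma)^{d_x}.
$$

Use (11) and then Cauchy–Schwarz twice. Up to logarithms, the squared contribution of this group to (6) is at most

$$
\varsigma^{-2}\Big(\sum_{\mathsf c}E_{\mathsf c}^{1/2}\int_{\mathsf c}\sqrt v\,d\pi\Big)^2
\lesssim\varsigma^{-2}\sum_{\mathsf c}\pi(\mathsf c)\int_{\mathsf c}v\,d\pi .
$$

The right side does not depend on $f$. By (11) and the bound on the duration, its expectation is

$$
\lesssim\sum_Jo_\varsigma(\delta_J)\,\delta_J^{-d_x-1}.
$$

The maximum of $o_\varsigma(\delta)$ over $\varsigma$ is attained at $\varsigma=\delta$ or $\varsigma=\sqrt\delta$. It equals $\max(\delta^2,\delta^{1+d_x/2})=\delta^{2\kappa}$. Applying (10) with $w=d_x+1-2\kappa$ proves the first bound. In the re-noised case $\varsigma\ge c$, so $o_\varsigma(\delta)\le C\delta^{d_x+1}$. Applying (10) with $w=0$ proves the second. ∎

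## E Bias and Noise Along Training

**Lemma E.1.** *With probability at least $1-CN^{-2}$, every $r\in\mathcal I_N$ satisfies*

$$
\|\bar g_r-f^\star\|+\lambda^{1/2}\|\bar g_r\|_{\mathcal H}\lesssim h^{\bar k},\qquad
\|\zeta\|_\infty\lesssim(N\lambda)^{-1/2},\qquad
\|A\zeta\|_2^2\lesssim\frac{\mathbb EG_A(\lambda)}N .
$$

*Here $A$ ranges over the $A_i$, $A_+$ and the coordinate evaluations at $U\sim P$.*

*Proof.* Condition on inputs that satisfy (I3) and $\max_i|U_i|\le\rho$. For $0\le x\le L$,

$$
0\le(1-\eta x)^r\le\frac\lambda{x+\lambda},\qquad\frac1{x+\lambda}\le q_r(x)\le\frac2{x+\lambda}. \tag{12}
$$

Since $x(x+\lambda)q_r(x)^2\le4$, (I3) gives

$$
\|\mathcal K_rz\|^2+\lambda\|\mathcal K_rz\|_{\mathcal H}^2\le\frac8N\sum_i|z_i|^2. \tag{13}
$$

With $F$ from (I2),

$$
\bar g_r-F=-(I-\eta\Sigma_N)^rF+\mathcal K_r\big((f_B^\star-F)(U_i)\big)_i .
$$

In the squared norm on the left of (13), the first term is at most $2\lambda\|F\|_{\mathcal H}^2\lesssim h^{2\bar k}$. By (13), the second obeys the same bound. Together with (I2), this proves the first claim.

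Write $Af=\langle\phi,f\rangle_{\mathcal H}$, where $\phi$ depends on the fresh variables. Then $G_A(\lambda)=\langle\phi,(\Sigma+\lambda)^{-1}\phi\rangle_{\mathcal H}$, and

$$
A\zeta=\sum_ia_i\cdot\big(Z_i-f_B^\star(U_i)\big),\qquad a_i=N^{-1}(q_r(\Sigma_N)\phi)(U_i).
$$

By (12) and (I3),

$$
\sum_i|a_i|^2=\frac1N\langle\phi,\Sigma_Nq_r(\Sigma_N)^2\phi\rangle_{\mathcal H}\le\frac8NG_A(\lambda). \tag{14}
$$

Given the inputs, the label errors are independent, centered and bounded by $CB$. Independent centered Hilbert-space variables with norms at most $c_i$ have a sum of norm exceeding $u$ with probability at most $2\exp(-u^2/(2\sum_ic_i^2))$ (Pinelis, 1994). Apply this in $L^2$ of the fresh variables. A union bound over the $O(N^2)$ pairs $(r,A)$ proves the third claim.

For evaluation at a fixed point, $G_A(\lambda)\le L/\lambda$, so the same inequality bounds $\zeta$ pointwise. By (I1), Sobolev embedding and (13), $\zeta$ is $1/2$-Hölder in $\psi(u)$ with a constant polynomial in $N$. A net of polynomial size proves the second claim. ∎

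## F Lower Bounds on a Fixed Conditional Law

Assume (1) and $k<s$. The process $\widetilde X_t=X_t-\alpha_t\vartheta(Y_1)\mathbf e_1$ is a stationary Ornstein–Uhlenbeck process, and

$$
s^\star(X_t,Y,t)=-\widetilde X_t,\qquad f^\star(x,y,t)=\alpha_tx+\sigma_t^2\vartheta(y_1)\mathbf e_1 .
$$

Given $(X_t,Y)$, the residual $X_0-f^\star$ is $N(0,\sigma_t^2I)$.

### F.1 The sampler retains the bias

**Lemma F.1.** *On the event of Lemma E.1, $\|A(\bar g_r-f^\star)\|_1\gtrsim h^k$ for $A\in\{A_0,A_+\}$ and all $r\in\mathcal I_N$.*

*Proof.* Put $\bar b=\bar g_r-f^\star$. In reverse time, $\widetilde X$ has drift $-\widetilde X$ and noise increments $\omega_j$. The Itô isometry gives

$$
\mathsf m(y):=\mathbb E[\widetilde X_{t_0,1}\mathcal M_0(\bar b)\mid Y=y]=\sum_jw_j\int\bar b_1(x,y,t_j)p_{t_j}(x\mid y)\,dx,
$$

where $w_j=2\gamma_j\int_{t_{j-1}}^{t_j}e^{-(t-t_0)}dt$. Truncating the Gaussian $\widetilde X_{t_0,1}$ at $\ell$ shows that

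$$
\mathbb E|\mathsf m(Y)|\lesssim\|A\bar b\|_1+N^{-2} \tag{15}
$$

for $A=A_0$. For $A_+$, use the conditionally centered first coordinate of $X^+$ instead. This multiplies $\mathsf m$ by the constant $\alpha_{t_0}$, so (15) holds again.

Let $\delta=\pi2^{-n}\in[N^{-1/2},1/\ell]$. Let $\mathsf D$ be the finite difference of order $\lceil s\rceil$ and step $\delta$ in $y_1$. On $\mathcal Y=[0,2\pi]^{d_y}$, define

$$
\Psi(y)=\sum_jw_j\int_{|x|\le\rho}(\mathsf D\bar b_1)(x,y,t_j)\,p_{t_j}(x\mid y)\,dx .
$$

We bound $\|\Psi\|_{L^1(\mathcal Y)}$ from both sides.

For $|x|\le\rho$ and $|y-y'|\le C\delta$, we have $|p_t(x\mid y)-p_t(x\mid y')|\le C\rho\delta\,p_t(x\mid y')$. In each term of the finite difference, move the condition in the density to the shifted value of $y$. The region $|x|>\rho$ has probability at most $e^{-c\ell^2}$, and $|\bar b|\le N+|x|$. The density of $Y$ is bounded below near $\mathcal Y$. Therefore (15) gives

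$$
\|\Psi\|_{L^1(\mathcal Y)}\lesssim\|A\bar b\|_1+\delta\|\bar b\|+N^{-2}.
$$

Next, $\mathsf Df_1^\star=\sigma_t^2\mathsf D\vartheta$ and $\sum_jw_j\sigma_{t_j}^2\ge c$. The Fourier coefficient of $\mathsf D\vartheta$ at frequency $2^n$ has modulus at least $cn^{-2}2^{-nk}$. So the contribution of $f^\star$ to $\Psi$ has $L^1$ norm at least $c\delta^k/\ell^2$.

Finally, $\mathsf D$ annihilates polynomials of degree less than $s$. The measure in the definition of $\Psi$, integrated over $\mathcal Y$, has bounded total mass and gives mass at most $C\delta^{D+1}$ to each cube of side $\delta$. Apply (4) on fixed dilates of these cubes, which have bounded overlap. By Cauchy–Schwarz and (3), the contribution of $\bar g_r$ is $\lesssim\delta^s\|\bar g_r\|_{\mathcal H}$.

Combining these bounds with Lemma E.1 gives

$$
\delta^k\lesssim\|A\bar b\|_1+\delta h^k+\delta^k(\delta/h)^{s-k}+N^{-2}.
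$$

Choose $\delta$ within a factor two of $h\ell^{-C'}$. Since $k<s$, a large $C'$ absorbs the third term. A large $C_0$ then absorbs the second, because $h\le\ell^{-C_0/(D+2)}$. The fourth is negligible because $h^k\ge N^{-1/2}$. ∎

### F.2 The sampler retains a fraction $h^\kappa$ of the noise

**Lemma F.2.** *With probability at least $1-CN^{-2}$, every $r\in\mathcal I_N$ satisfies*

$$
\|g_r-f^\star\|\gtrsim\nu,\qquad\|A_0(g_r-f^\star)\|_1\gtrsim h^\kappa\nu .
$$

*Proof.* We treat $(A,\theta)=(A_{\rm ev},0)$ and $(A,\theta)=(A_0,\kappa)$ together. Put $w=(D+1-2\theta)/(D+2)\in(0,1)$. In both cases $Af$ is a function of a fresh point $(x,y,t)$. Let $\Omega=\{|x|\le1,\ |y|\le1,\ t\le t_0+1\}$, which has probability at least $c$.

**Step 1: a pointwise lower bound.** We claim that, on $\Omega$,

$$
G_A(\lambda')\gtrsim(\lambda')^{-w}\qquad\text{for }1/N\le\lambda'\le c. \tag{16}
$$

Put $\delta=(\lambda')^{1/(D+2)}$. For evaluation, use a bump of height one and width $\delta$ centered at the point. By (3), it has $\|f\|^2+\lambda'\|f\|_{\mathcal H}^2\lesssim\delta^{D+1}$, which proves (16).

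For $A_0$, let $\varsigma=\delta$ if $d_x\ge2$, and $\varsigma=\sqrt\delta$ if $d_x=1$. Let $\chi\ge0$ be a smooth cutoff, equal to one on the unit ball and zero outside the ball of radius two. Take

$$
f(x',y',t')=\mathbf e_1\,\frac{x_1'-x_1}\varsigma\,
\chi\Big(\frac{x'-x}\varsigma\Big)\chi\Big(\frac{y'-y}\delta\Big)\chi\Big(\frac{t'-t_0}\delta\Big).
$$

By (3) and interpolation between integer Sobolev orders,

$$
\|f\|^2+\lambda'\|f\|_{\mathcal H}^2\lesssim\varsigma^{d_x}\delta^{d_y+1}.
$$

Put $\tau_j=t_j-t_0$, and condition on $V_0=(x,y,t_0)$. Equations (2) and (7) give

$$
-A_0f=\sum_j\frac{2\gamma_j(1-e^{-\Delta})}{\sigma_{\tau_j}^2}\,\mathbb E\big[f_1(V_j)(X_{t_j}-x)_1\big]+R .
$$

The remainder $R$ contains the score term and the shift $(1-e^{-\tau_j})x$. By Cauchy–Schwarz,

$$
|R|\le C\sum_{\tau_j\le2\delta}\Delta\,\mathbb P(|X_{t_j}-x|\le2\varsigma)^{1/2}.
$$

If $d_x=1$, this is at most $C\delta$. If $d_x\ge2$, it is at most $C\int_0^{2\delta}\delta\tau^{-1/2}d\tau\le C\delta^{3/2}$. In both cases $|R|\le C\varsigma\sqrt\delta$.

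Every term of the main sum is nonnegative. Each term with $\tau_j\in[\varsigma^2/2,\varsigma^2]$ is at least $c\Delta/\varsigma$, and $\varsigma^2\gg\Delta$. Hence $|A_0f|\ge c\varsigma$. It follows that

$$
G_{A_0}(\lambda')\gtrsim\varsigma^{2-d_x}\delta^{-d_y-1}=(\lambda')^{-w}.
$$

**Step 2: the variance of gradient descent.** With probability at least $1-N^{-2}$, no label is clipped. It therefore suffices to prove the lemma with the unclipped labels. Condition on inputs that satisfy (I3). The labels are then independent Gaussians with variances in $[\sigma_{t_0}^2,1]$.

For $\Gamma\ge1$, (12) gives

$$
xq_r(x)^2\ge\frac x{(x+\lambda)^2}\ge\frac1{x+\Gamma\lambda}-\frac1{\Gamma(x+\lambda)} .
$$

Using the identity in (14) and (I3), we obtain, at each fresh point,

$$
\operatorname{Var}(Ag_r\mid U_1,\dots,U_N)\ge\frac{\sigma_{t_0}^2}N\Big(\frac23G_A(\Gamma\lambda)-\frac2\Gamma G_A(\lambda)\Big).
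$$

By (I1) or Proposition 5.2, and Markov's inequality, $G_A(\lambda)\lesssim\lambda^{-w}$ on a subset of $\Omega$ carrying half its probability. There, by (16), the bracket is at least

$$
\lambda^{-w}\big(\ell^{-C}\Gamma^{-w}-\ell^C\Gamma^{-1}\big).
$$

Since $w<1$, taking $\Gamma$ to be a large power of $\ell$ makes this $\gtrsim\lambda^{-w}$. A large $C_0$ ensures $\Gamma\lambda\le c$, as (16) requires. Thus the variance is $\gtrsim\lambda^{-w}/N=h^{2\theta}\nu^2$ on a set of probability at least $c$.

**Step 3: concentration.** The mean absolute value of a Gaussian is at least $\sqrt{2/\pi}$ times its standard deviation, whatever its mean. So the conditional expectation of $\|A(g_r-f^\star)\|_1$ is $\gtrsim h^\theta\nu$.

By (13), this norm is $CN^{-1/2}$-Lipschitz in the labels. Gaussian concentration bounds its deviation by $C\sqrt{\ell/N}$, simultaneously for all $r\in\mathcal I_N$, with probability at least $1-N^{-2}$. Since $N^{-1/2}\le h^{1/2}h^\theta\nu$, the deviation is negligible for large $C_0$. Finally, $\|A_{\rm ev}f\|_1\le\|f\|$, which gives the first claim. ∎
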